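# Tight Bounds on the Number of Switches in Bike Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ agents cross the unit interval with $b\le m$ bikes of various speeds, which they may hand to one another on the way. Results of Czyzowicz et al. imply that the arrival time of the last agent can always be minimized with $O(m^2)$ handovers. We determine how many handovers are needed in the worst case.

If all bikes must reach the end, the answer is exactly $m-1$. If up to $\ell\le m$ bikes may be abandoned, it is $\Theta(m+\ell^2)$, so the quadratic bound cannot be improved in general.

Our main result is a tight trade-off between handovers and time. If any number of bikes may be abandoned and $0\le\varepsilon\le 1/20$, then arriving within an additive $\varepsilon$ of the optimum takes $\Theta(m\cdot\min\{m,\varepsilon^{-1/2}\})$ handovers in the worst case. The lower bound holds even when no bike is more than four times as fast as walking.

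## 1 Introduction

In the Bike Sharing (BS) problem of Czyzowicz et al. [2], $m$ identical agents and $b\le m$ bikes start at the point $0$ and must all reach the point $1$ as early as possible. Agents walk at speed $1$. Each bike has its own speed, greater than $1$, and carries one agent. A rider may leave a bike on the road for someone who is behind. In the Relaxed Bike Sharing (RBS) problem only the agents have to arrive, and the input may limit the number of abandoned bikes to $\ell$.

Handovers take no time in this model, but they are the only operations that require coordination. The authors of [2] propose the number of switches as a measure for comparing schedules. They prove that $m$ subintervals always suffice for an optimal schedule, which bounds the number of handovers by $b(m-1)$. We ask how far this bound can be lowered, and how much a small delay helps.

With a single bike, every agent must ride for a while, so $m-1$ handovers are necessary. Abandonment can be much more expensive. An agent who gives up a slow bike is far behind and would like the fastest bike. Its previous rider then wants the second fastest, and so on. Each abandonment can thus set off a long cascade of handovers. We show that these cascades cannot be avoided, and we determine how much they can be shortened at a given cost in time.

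### 1.1 Related work

The closest work is [2]. It solves BS in polynomial time, as well as RBS with $\ell=1$ and some special cases of speeds, but gives no lower bound on switches. Chvátal [1] studied one bicycle shared by people of different speeds. Higgins [7] studied identical bikes. His cyclic scheme is optimal and lets each traveller mount a bike at most twice. He also observed that his optimal schemes can be reversed, and we use reversal throughout. Our construction for BS adapts the wrap-around idea of that scheme, which goes back to McNaughton [8], to unequal speeds.

Bikes resemble machines of different speeds, and handovers resemble preemptions. Linearly many preemptions suffice to minimize the makespan on such machines [6]. Total completion time is minimized by keeping the shortest remaining jobs on the fastest machines (Gonzalez [4]; see also [5]). The staircases below, and the prefix inequalities used to analyze them, are borrowed from that rule. Epstein et al. [3] determined the loss in total completion time when preemption is forbidden altogether. These results do not apply directly to bikes, because a bike can only be passed to an agent who is behind.

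We know of no earlier superlinear lower bound on handovers in this model, and of no trade-off between handovers and arrival time.

### 1.2 Outline and results of the paper

Let $\mathcal H(m,\ell,\varepsilon)$ be the least $H$ with the following property. Every input with $m$ agents and abandonment limit $\ell$ has a feasible schedule that respects the limit, has at most $H$ handovers, and arrives at most $\varepsilon$ later than the optimum for that limit. We read $0^{-1/2}$ as $\infty$. All hidden constants are absolute.

Our main result is the following.

**Theorem 1.** For $m\ge3$ and $0\le\varepsilon\le1/20$, we have $\mathcal H(m,m,\varepsilon)=\Theta(m\cdot\min\{m,\varepsilon^{-1/2}\})$.

*Proof.* Apply Theorem 5 with $n=\lfloor m/3\rfloor$, and Theorem 6. ∎

For exactly optimal schedules we also obtain the dependence on the abandonment limit.

**Theorem 2.** For $m\ge2$ and $0\le\ell\le m$, we have $\mathcal H(m,\ell,0)=\Theta(m+\ell^2)$.

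*Proof.* The upper bound is Theorem 6. A single bike gives the lower bound $m-1$. Theorem 5 with $n=\min\{\ell,\lfloor m/3\rfloor\}$, when this is positive, gives the rest. ∎

Without abandonment we obtain the exact value.

**Theorem 3.** For $m\ge 1$, we have $\mathcal H(m,0,0)=m-1$.

*Proof.* Combine the single-bike example with Theorem 4. ∎

Section 2 sets up the model. Section 3 treats BS. Sections 4 and 5 prove the lower and upper bounds for RBS. Section 6 removes the waiting that our constructions introduce, and Section 7 lists open problems.

## 2 Definitions and preliminary observations

A *schedule* cuts $[0,1]$ into finitely many intervals and tells each agent, for each interval, whether to walk or which bike to ride. Agents move at full speed and never wait. As in [2], a schedule is *feasible* if:

1. each bike is ridden on an initial segment $[0,y]$, by one agent at a time;
2. whenever the rider of a bike changes at a point, the old rider reaches that point no later than the new one.

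A change of rider is a *handover*, called a pickup-switch in [2]. A bike is *abandoned* if $y<1$. The switch complexity of [2] also counts dismounts. For a schedule with $H$ handovers it lies between $H$ and $2H+b$, so Theorems 1 and 2 hold for that measure too.

The *gain* of a bike of speed $v$ is $1-1/v$, the time it saves per unit distance. Walking has gain $0$. An agent who collects total gain $\rho$ arrives at time $1-\rho$.

We construct schedules from right to left. Let $z$ be the distance from the endpoint $1$. We call $z$ a *moment* and let it run from $0$ to $1$.

**Definition 1.** A *plan with target $\rho$* assigns finitely many rides to the agents so that each bike is ridden on a final interval $[\zeta,1]$ of moments. Each agent has a *level* $h(z)$, with $h(0)=0$. The level grows at a rate equal to the agent's current gain, and it may also drop at finitely many moments. We require that:

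1. every handover is *legal*: the giver's level just before it is at least the receiver's level just after it;
2. every agent ends at level at least $\rho$.

Our constructions may contain rides of length zero. These can be deleted, since a chain of legal handovers at one moment collapses to at most one legal handover.

**Lemma 1.** A plan with target $\rho$ and $H$ handovers yields a feasible schedule with arrival time at most $1-\rho$ and at most $H$ handovers. A bike ridden on $[\zeta,1]$ in the plan is ridden on $[0,1-\zeta]$ in the schedule.

The proof is in Section 6. For lower bounds we need to follow the riders of given bikes through an arbitrary schedule.

**Lemma 2.** Consider a feasible schedule with arrival time at most $1-\rho$, and a list of $t$ bikes ridden up to points $y_1\ge\dots\ge y_t$. Labels $1,\dots,t$ can be carried from $0$ to $1$ by distinct agents so that:

1. on $[0,y_i)$, label $i$ is with the rider of the $i$th listed bike;
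2. a label changes carrier only where its carrier takes part in a handover;
3. for each $k$, labels $1,\dots,k$ together collect gain at least $k\rho$.

*Proof.* Give each label to the first rider of its bike. If the bike is unused, give the label to any agent without one.

At a point $x$, the handovers of listed bikes form disjoint paths and cycles on the agents. Move the labels with their bikes. If the last agent of a path already carried a label, move that label to the first agent of the path. The bike of this label was abandoned at or before $x$, since otherwise the path would continue. Its index is therefore larger than those of the other labels on the path.

Consider the sum of the times at which the carriers of labels $1,\dots,k$ reach $x$. A label that moves with its bike goes to an agent who is no earlier. If a label that moves back is among $1,\dots,k$, then so are all labels on its path, and they are merely permuted. Hence the sum never decreases when labels move. At the endpoint it is at least $k$ minus the collected gain, and at most $k(1-\rho)$. ∎

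## 3 Optimal Schedules with $m-1$ Handovers for the BS Problem

We prove a more general statement, which will also finish our constructions for RBS.

Fix a target $\rho>0$. Designate $f\ge1$ bikes with gains $s_1\ge\dots\ge s_f\ge\rho$ as *fast*. Among them, "faster" always means having a smaller index. The *line* of bike $j$ is
$$L_j(z)=\rho-s_j(1-z).$$
An agent at level $L_j(z)$ who rides bike $j$ from moment $z$ onward ends exactly at the target. On $[0,1]$ we have $L_1\le\dots\le L_f$.

A *partial plan* assigns rides to some of the agents so that:

- each fast bike $j$ is ridden exactly on an interval $[0,e_j]$;
- all handovers are legal;
- every rider of bike $j$ is at or above $L_j$.

We call $e_j$ the *frontier* of bike $j$. The *reserves* and *budgets* are
$$R_j=-L_j(e_j)=s_j(1-e_j)-\rho,\qquad \Phi_r=\sum_{j>r}R_j .$$
Any further gain collected on bikes $j>r$ is subtracted from $\Phi_r$.

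**Lemma 3.** Suppose that a partial plan has $\Phi_r\ge0$ for all $r$, and $\Phi_0\ge d\rho$ for an integer $d\ge 0$. Then $f+d$ further agents can be brought to the target using at most $d+2f-1$ new rides, so that all handovers are legal and all fast bikes are ridden on $[0,1]$.

*Proof.* Give each fast bike a new agent as its *owner*, who will be its last rider. Call bike $j$ a *donor* if $R_j\ge0$. In particular, bike $f$ is a donor.

Form a list of *clients*. It begins with the owners of the non-donors, slowest bike first. The owner of bike $j$ *needs* level $L_j(e_j)=-R_j$. If it has this level by moment $e_j$, it can legally take its bike and finish. The list ends with the other $d$ agents, who each need $\rho$.

Process the donors from slowest to fastest while clients remain. When donor $j$ is processed, its owner has already received a level $a$ from the previous donor. This level is smaller than the need of the first remaining client, and initially it is $0$. The owner takes bike $j$ at the moment $t_j$ with $L_j(t_j)=a$.

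On $[e_j,t_j]$ the bike supplies gain $R_j+a$. Choose the longest initial run of remaining clients whose needs fit into this amount, and let $a'$ be the remainder. First give the bike to the owner of the next donor until it reaches level $a'$. Then serve the chosen clients in reverse order.

If no clients will remain, the first of the chosen clients to ride takes the remainder as well, and drops back to level $0$ before collecting its need. Every later donor then goes directly to its owner at its frontier.

Since $\Phi_0\ge d\rho$, the donors do not run out before the clients. Since $\Phi_{j'-1}\ge0$, the owner of a non-donor $j'$ is served by a donor slower than $j'$.

All riders on $[e_j,t_j]$ start at level $0$, so they take the bike legally. The last of them reaches level at least $a$, so the handover to the owner is legal too. It also follows that they all start at moments when $L_j\le0$. Each therefore dismounts at or above $L_j$, and hence at or above the line of every faster bike. An owner takes its own bike when that bike's line reaches its level, so its two rides do not overlap.

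Each owner rides at most twice. The owner of bike $f$ and the other $d$ agents ride once each. ∎

**Theorem 4.** Every input to BS has an optimal schedule with at most $m-1$ handovers.

*Proof.* Assume $b\ge1$, and let the gains be $s_1\ge\dots\ge s_b$. Put $\rho=\min\{s_b,\frac1m\sum_j s_j\}$. No schedule arrives before $1-\rho$, because the slowest bike must cross the interval and the total gain is $\sum_j s_j$ [2, Lemma 2].

Apply Lemma 3 to the empty partial plan, with $f=b$ and $d=m-b$. The resulting plan has at most $m+b-1$ rides, of which $b$ start at moment $0$. Lemma 1 finishes the proof. ∎

## 4 Lower Bound for the RBS Problem

**Theorem 5.** For all $n\ge1$ and $m\ge3n$ there are an input with $m$ agents and bike speeds at most $4$, and a time $\tau$, such that:

1. some feasible schedule arrives by time $\tau$ and abandons $n$ bikes;
2. for $0\le\varepsilon\le1/20$, every feasible schedule that arrives by time $\tau+\varepsilon$ has $\Omega\big(n\cdot\min\{n,\sqrt{n/(\varepsilon m)}\}\big)$ handovers.

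*High-level overview of the proof.*

1. We build a schedule in which $n$ slow bikes are abandoned at almost evenly spaced points, each abandonment causing a cascade.
2. We show that every nearly optimal schedule abandons these bikes at nearly the same points.
3. We show that riding a bike $t$ places away from the right one has a cost quadratic in $t$. The right bike changes steadily, so an agent who switches rarely pays too much.

### 4.1 The Input

For $j,k=1,\dots,n$ let
$$s_j=\frac34-\frac{j-1}{8n},\qquad z_k=\Big(1+\frac1{4n}\Big)^{k-1}z_1,\qquad z_1=\frac{\bar s-1/2}{3/2+A/4},\qquad \rho=\frac14+\frac{z_1}2 .$$
Here $\bar s\in(11/16,3/4]$ is the average of the $s_j$, and $A\in[1,4/3]$ is the average of the numbers $(1+\frac1{4n})^{k-1}$.

The input has $n$ bikes with gains $s_1,\dots,s_n$, another $n$ *slow* bikes with gain $1/4$, and $m-3n$ bikes with gain $\rho$. We put $\tau=1-\rho$.

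The definitions give
$$\frac1{10}<z_1\le\frac17,\qquad z_n<\frac15,\qquad \frac3{10}<\rho<\frac13,\qquad \frac1{40n}\le z_{k+1}-z_k\le\frac1{20n}.$$
They also give two identities:
$$k\rho=\sum_{j\le k}s_jz_{k-j+1}+\frac14\sum_{i\le k}(1-z_i)\qquad(1\le k\le n),\tag{1}$$
$$3n\rho=\sum_{j\le n}s_j+\frac14\sum_{i\le n}(1-z_i).\tag{2}$$
The difference of consecutive instances of (1) is the recurrence $z_k=z_1+\frac1{4n}\sum_{i<k}z_i$. Identity (2) restates the definition of $z_1$.

**Lemma 4.** Some feasible schedule arrives by time $\tau$ and abandons only the slow bikes.

*Proof.* Designate all other bikes as fast, and put $z_0=0$. For $k\le n$, agent $k$ rides bike $j$ during the moments $[z_{k-j},z_{k-j+1}]$, for $j=k,\dots,1$. By (1) it reaches level $\rho-(1-z_k)/4$, and it finishes on a slow bike.

Until moment $z_k$, agent $k$ is on a faster bike than agent $k+1$, so the handovers are legal. Since $s_j(1-z_n)>1/2>\rho$, the lines are negative during these rides and all reserves are nonnegative. By (2), $\Phi_0=n\rho$. Apply Lemma 3 with $d=n$, and then Lemma 1. ∎

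### 4.2 The Structure of Nearly Optimal Schedules

Fix a feasible schedule that arrives by time $\tau+\varepsilon$, and put $\eta=\varepsilon m$. Let the slow bikes be ridden up to the points $1-x_1\ge\dots\ge1-x_n$, and apply Lemma 2 to them.

For $z<x_i$, let $g_i(z)$ be the gain rate of label $i$ at the point $1-z$. The label is not on a slow bike there, since every slow bike in use carries its own label. Define
$$N(z)=|\{k:x_k\le z\}|,\qquad N^\circ(z)=|\{k:z_k\le z\}|,$$
$$E_k=\sum_{j\le k}s_jx_{k-j+1}-\sum_{i\le k}\int_0^{x_i}g_i(z)\,dz=\int_0^1\sum_{N(z)<i\le k}\big(s_{i-N(z)}-g_i(z)\big)\,dz .$$
We have $E_k\ge0$, because any $t$ labels gain at a total rate of at most $s_1+\dots+s_t$. We write $\|\cdot\|$ for the $L^2$ norm on $[0,1]$.

**Lemma 5.** We have $\sum_kE_k\le15n\eta$ and $\|N-N^\circ\|^2=O(1+n\eta)$.

*Proof.* Let $\delta_k=x_k-z_k$ and $D_k=\sum_{i\le k}\delta_i$. By (2), the total gain of the agents is at most $m\rho-D_n/4$. It is also at least $m\rho-\eta$, so $D_n\le4\eta$.

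Lemma 2 gives
$$k(\rho-\varepsilon)\le\sum_{j\le k}s_jx_{k-j+1}-E_k+\frac14\sum_{i\le k}(1-x_i).$$
Subtract (1), and use $\sum_{j\le k}s_j\delta_{k-j+1}=\frac34D_k-\frac1{8n}\sum_{i<k}D_i$ together with $2k\varepsilon\le\eta$. We get
$$D_k\ge2E_k+\frac1{4n}\sum_{i<k}D_i-\eta .$$
With $G_k=D_k+2\eta$, this implies
$$G_k\ge2E_k+\frac1{4n}\sum_{i=1}^{k-1}G_i .$$
By induction, all $G_k$ are nonnegative. Since $G_n\le6\eta$, the case $k=n$ gives $\sum_{i=1}^{n-1}G_i\le24n\eta$. Hence $2\sum_kE_k\le\sum_{k=1}^nG_k\le30n\eta$.

Next, $\delta_k-\delta_{k+1}\le z_{k+1}-z_k\le\frac1{20n}$ and $|\delta_k|\le1$. Summation by parts, with $G_0=2\eta$, gives
$$\sum_k\delta_k^2=G_n\delta_n-G_0\delta_1+\sum_{k=1}^{n-1}G_k(\delta_k-\delta_{k+1})\le10\eta .$$

The function $N-N^\circ$ is a signed sum of the indicators of the intervals between $x_k$ and $z_k$. If interval $k$ meets an interval $k'$ that is no longer, then $|z_k-z_{k'}|\le2|\delta_k|$. This happens for at most $1+160n|\delta_k|$ indices $k'$. Therefore
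$$\|N-N^\circ\|^2\le2\sum_k|\delta_k|(1+160n|\delta_k|)\le1+321n\sum_k\delta_k^2=O(1+n\eta).\qquad∎$$

Put $P_i(z)=1+8n(3/4-g_i(z))$, so that $P_i=j$ when label $i$ rides the bike of gain $s_j$. Let $\varphi_i(z)=i-P_i(z)$ for $z<x_i$, and $\varphi_i(z)=i$ otherwise.

**Lemma 6.** We have $\sum_{i\le n/2}\|\varphi_i-\min\{N,i\}\|^2=O(n^2\eta)$.

*Proof.* By the definitions,
$$\sum_kE_k=\frac1{8n}\int_0^1\sum_{i>N}(n+1-i)(P_i-i+N)\,dz .$$
Fix $z$. Rank the labels $i>N$ by decreasing $g_i$, and let $\pi_i$ be the rank of label $i$. Then $\pi_i\le P_i\le6n+1$. The ranks are a permutation of the numbers $i-N$, so
$$\sum_{i>N}(n+1-i)(\pi_i-i+N)=\frac12\sum_{i>N}(\pi_i-i+N)^2 .$$
The remaining terms $(n+1-i)(P_i-\pi_i)$ are nonnegative. For $i\le n/2$ they are at least $(P_i-\pi_i)^2/12$.

Since $u^2/2+v^2/12\ge(u+v)^2/14$, the integrand is at least $\frac1{14}\sum_{N<i\le n/2}(P_i-i+N)^2$. The sum in the lemma is thus at most $112n\sum_kE_k$, and Lemma 5 applies. ∎

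### 4.3 Counting Handovers

**Proof of Theorem 5.** Part 1 is Lemma 4. For part 2, let the schedule have $H$ handovers. At least $2n$ agents do not start on a bike of gain above $1/4$. Since $\rho-\varepsilon>1/4$, each of them must receive one, so $H\ge2n$. We may therefore assume $n\ge20$.

Let $H_i$ be the number of points at which the carrier of label $i$ takes part in a handover. Then $\sum_iH_i\le2H$. Between such points the label stays with one agent, who at most rides one bike and then walks. So $\varphi_i$ is a step function with at most $2H_i+2$ pieces.

At least $n/5$ indices lie in $[n/4,n/2]$. By averaging and Lemma 6, for one such index $i$ the function $\varphi_i$ has $c=O(H/n)$ pieces and satisfies $\|\varphi_i-\min\{N,i\}\|^2=O(n\eta)$.

Let $\nu$ be the piecewise linear function on $[z_1,z_i]$ with $\nu(z_k)=k$. It is within $1$ of $\min\{N^\circ,i\}$. By Lemma 5 and the triangle inequality,
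$$\int_{z_1}^{z_i}(\varphi_i-\nu)^2=O(1+n\eta).$$

On the other hand, $\nu$ has slope at least $20n$. A piece of $\varphi_i$ of length $l$ therefore contributes at least $(20n)^2l^3/12$ to this integral. The lengths sum to $z_i-z_1\ge1/200$, so by convexity the integral is $\Omega(n^2/c^2)$. Thus $c=\Omega(\min\{n,\sqrt{n/\eta}\})$, and the bound on $H$ follows. ∎

## 5 A Matching Upper Bound for the RBS Problem

**Theorem 6.** Suppose that a feasible schedule arrives at time $\tau$ and abandons at most $\ell$ bikes, and let $\varepsilon\ge0$. Then some feasible schedule arrives by time $\tau+\varepsilon$, abandons at most $\ell$ bikes, and has $O(m+\ell\cdot\min\{\ell,\varepsilon^{-1/2}\})$ handovers.

Put $\rho=1-\tau-\varepsilon$. If $\rho\le0$, no handover is needed. So assume $\rho>0$, and hence $\varepsilon<1$. We divide the bikes into three kinds.

- *Fast* bikes have gains $s_1\ge\dots\ge s_f\ge\rho+\varepsilon$. There is at least one.
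- *Slow* bikes have gains $\rho>w_1\ge\dots\ge w_n$. The given schedule must abandon them, so $n\le\ell$.
- Every other bike is *intermediate*. It will be ridden all the way by one agent.

Let $p_k(z)=\rho-w_k(1-z)$, so that $0<p_1\le\dots\le p_n$ on $[0,1]$. We use $n$ agents called *climbers*, whose levels never drop. The $k$th climber to *finish* reaches level $p_k(z_k)$ at a moment $z_k$ using only fast bikes, and then stays on slow bike $k$. We put $z_k=0$ for $k\le0$.

The *staircase* of index $k$ from bike $r$ consists of a ride on bike $j$ during $[z_{k-j},z_{k-j+1}]$ for each $j=r,\dots,1$.

*High-level overview of the construction.*

1. We derive inequalities from the given schedule. They show that Lemma 3 can finish the plan if the first $k$ climbers lose at most $\varepsilon k$ compared with staircases.
2. The procedure Climb sends one agent up a staircase without overdrawing a budget.
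3. The procedure Convoy covers many consecutive staircases with few rides. It preserves their total gain but redistributes it.
4. We use large convoys on the slower fast bikes and small convoys on the fastest ones. The loss caused by a large convoy is at most its size times the spread of its staircases. Balancing these two factors gives the square root.

### 5.1 Lower Bounds on the Arrival Time

For a sequence $x$ with $x_i=0$ for $i\le0$, define
$$B_{k,r}(x)=\sum_{j\le r}s_jx_{k-j+1}+\sum_{j>r}(s_j-\rho).$$

**Lemma 7.** There are $0\le x_1\le\dots\le x_n\le1$ such that, for $1\le k\le n$ and $1\le r\le f$,
$$\sum_{i\le k}p_i(x_i)+\varepsilon k\le B_{k,r}(x),\tag{3}$$
and
$$\sum_{i\le n}p_i(x_i)+(m-b)\rho+\varepsilon(n+1)\le\sum_j(s_j-\rho).\tag{4}$$

*Proof.* In the given schedule, let the slow bikes be ridden up to $1-x_1\ge\dots\ge1-x_n$. By the rearrangement inequality, the first $k$ of them in this order supply gain at most $\sum_{i\le k}w_i(1-x_i)$. Inequality (4) follows because the total gain is at least $m(\rho+\varepsilon)$, each intermediate bike supplies at most $\rho+\varepsilon$, and $f\ge1$.

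For (3), list these $k$ slow bikes. Add every bike that is not slow, is not one of the fast bikes $1,\dots,r$, and is ridden at least up to $1-x_{k-r}$. Apply Lemma 2 to the whole list.

Call a label *free* once its bike has been abandoned. A free label rides no listed bike. Consider the point $1-z$.

- If $z<x_{k-r}$, the only unlisted bikes in use are among the fast bikes $1,\dots,r$.
- If $z>x_{k-r}$, the free labels are those of the slow bikes $i\le k$ with $x_i>z$. There are at most $r$ of them.

In both cases, the free labels gain at a total rate of at most $\sum\{s_j: j\le r,\ x_{k-j+1}>z\}$. So they collect at most $\sum_{j\le r}s_jx_{k-j+1}$ in all.

By Lemma 2, they collect at least the sum, over listed bikes, of $\rho+\varepsilon$ minus the gain the bike supplies. The slow bikes contribute at least the left side of (3) to this sum. An intermediate bike contributes at least $0$, and a fast bike $j>r$ at least $-(s_j-\rho)$. This proves (3). ∎

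Call an index $k$ *efficient* if, for some $r\in[1,f]$,
$$B_{k,r}(z)\le\sum_{i\le k}p_i(z_i)+\varepsilon k.\tag{5}$$

**Lemma 8.** If a partial plan consists of $k$ climbers and the indices $1,\dots,k$ are efficient, then $\Phi_0\ge(m-b)\rho+\varepsilon(k+1)$.

*Proof.* Let $\delta_i=x_i-z_i$ and $D_t=\sum_{i\le t}\delta_i$. We show by induction that $D_t\ge0$ for $t\le k$. Take the $r$ that witnesses (5) at index $t$. Summation by parts and the induction hypothesis give the two outer inequalities in
$$s_1D_t\ \ge\ \sum_{j\le r}s_j\delta_{t-j+1}\ \ge\ \sum_{i\le t}w_i\delta_i\ \ge\ w_tD_t .$$
The middle one follows from (3) and (5). Since $s_1>w_t$, we get $D_t\ge0$.

In particular $\sum_{i\le k}w_i\delta_i\ge0$, that is, $\sum_{i\le k}p_i(z_i)\le\sum_{i\le k}p_i(x_i)$. Now combine (4) with $\Phi_0=\sum_j(s_j-\rho)-\sum_{i\le k}p_i(z_i)$. ∎

### 5.2 The Climb and Convoy Procedures

We add climbers in rounds. For a round that starts with $i$ climbers, let $I$ be the power of two with $I\le i+1<2I$, and put
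$$\theta=\varepsilon I/4,\qquad Q=\max\{1,\lfloor\sqrt\varepsilon I\rfloor\},\qquad\beta=\max\{1,\lfloor\theta\rfloor\}.$$
These parameters never decrease from round to round, and $\beta\le Q\le I$.

**Definition 2.** A partial plan with $i$ climbers, finishing at $z_1\le\dots\le z_i\le1$, is *settled* if:

1. all budgets are nonnegative;
2. the indices $1,\dots,i$ are efficient;
3. for some $F\in[1,f]$ we have $\Phi_F\le\theta$, and $e_j=z_{i-j+1}$ for all $j\le F$.

The empty plan is settled, with $F=f$. At the start of a round we take $F$ to be the least $r\ge1$ with $\Phi_r\le\theta$, and we never use a slower bike for climbers again. Lemma 8 gives $\Phi_0\ge4\theta$. Hence $R_F=\Phi_{F-1}-\Phi_F\ge0$, and an agent at level $0$ may start on bike $F$.

**Lemma 9.** Add to a settled plan an agent who uses only bikes $j\le F$, and only after their frontiers. This agent is never higher than an old climber that has not yet finished.

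*Proof.* Suppose that the agent rides bike $j$ at a moment $z\ge z_{i-j+1}$. The number $t$ of unfinished old climbers is then less than $j$. The bikes $1,\dots,t$ have frontiers beyond $z$, so these climbers are riding them. Each of them therefore always gains at least as fast as the new agent. ∎

**Procedure Climb$(J,a)$.** This procedure adds climber $k$. It assumes that $e_j=z_{k-j}$ for $j\le J$. It also assumes that proposed rides on bikes slower than $J$, possibly none, bring the new agent to a level $a\ge L_J(e_J)$ by moment $e_J$. The budgets $\Phi_r\ge0$ do not yet count this agent.

Let $c_j=\min\{\Phi_r:1\le r<j\}$, with $c_1=\infty$, and define
$$a_J=\min\{a,c_{J+1}\},\qquad a_{j-1}=\min\{c_j,\ a_j+s_j(e_{j-1}-e_j)\}\quad(j=J,\dots,2).$$
The agent follows the proposed rides until it reaches level $a_J$. For $j=J,\dots,2$, it takes bike $j$ at $e_j$ and rides until it reaches level $a_{j-1}$. It walks between rides. Finally it takes bike $1$ at $e_1$ and rides until its level meets $p_k$, which defines $z_k$.

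The climb is *capped* if $a_r=\Phi_r$ for some $r\in[1,J]$. We say that it is capped at the least such $r$.

**Lemma 10.** The agent is at or above the line of every bike $j\le J$ that it rides, and $\Phi_1,\dots,\Phi_J$ stay nonnegative. If the climb is not capped, no ride is shortened. If it is capped at $r$, then $\Phi_r$ becomes $0$ and the agent rides the whole staircase from bike $r$.

*Proof.* We have $a_J\le\dots\le a_1$ and $a_r\le c_{r+1}\le\Phi_r$. The new budgets are $\Phi_r-a_r\ge0$.

If the ride on bike $j$ is shortened, then $a_{j-1}=\Phi_r$ for some $r<j$, and hence $a_r=\Phi_r$. The same argument with $j=J+1$ covers the proposed rides. This proves the statements about capping.

The agent rides bike $j$ only if $a_j<c_j$. We show by downward induction that this implies $a_j\ge L_j(e_j)=\Phi_j-\Phi_{j-1}$. This is clear if $a_j=\Phi_j$. Otherwise $a_j<c_{j+1}$. If $j=J$, then $a_J=a$ and the assumption on $a$ applies. If $j<J$, the ride on bike $j+1$ was not shortened and $a_{j+1}<c_{j+1}$. By induction, $a_j\ge L_{j+1}(e_j)\ge L_j(e_j)$. ∎

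**Procedure Convoy.** Let $K$ be an interval of indices and let $\kappa\ge1$. Let the bikes $r_k\ge\kappa$ be nonincreasing in $k\in K$. The *nominal rides* of index $k$ are the rides of its staircase on bikes $r_k,\dots,\kappa$. Call $z_N$ *event $N$*. We process events in the order of $N$, even when their moments coincide.

**Lemma 11.** The nominal rides can be covered exactly by $|K|$ agents, one joining at each event $k-r_k$ and one leaving at each event $k-\kappa+1$, so that:

1. the agent who joins for index $k$ starts on a bike $j\le r_k$, and then rides without interruption, moving only to faster bikes;
2. an agent who leaves is a highest agent of the convoy;
3. in every handover inside the convoy, the giver is leaving;
4. at most one ride starts at each event.

*Proof.* Between events $N$ and $N+1$, index $k$ nominally holds bike $k-N$ if $\kappa\le k-N\le r_k$. Since $k-r_k$ is strictly increasing, these bikes form an interval, which we call the fleet. The first agent starts on its nominal bike.

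At each later event exactly one bike is available. If no index leaves, the fleet acquires the next faster bike. Otherwise it acquires none, and we let a highest agent leave, which makes that agent's bike available.

If an index $k$ joins, the fleet keeps its slowest bike, which is $r_k$. We give the available bike to the new agent. If no index joins, the fleet loses its slowest bike. Unless that is the available bike, its rider moves to the available bike. All four properties follow. ∎

**Batches.** When $\beta\ge2$, a *batch* is a convoy with $\kappa=1$ for at most $\beta$ indices $i'+1,i'+2,\dots$, all with $r_k\ge\beta$. It is formed when $i'$ climbers have finished, with efficient indices. All its members join by event $i'$. We define its finishing moments as it runs: $z_k$ is the first moment from $z_{k-1}$ onward at which the highest member reaches $p_k$.

The nominal rides of a batch on bikes $j>\beta$ depend only on $z_1,\dots,z_{i'}$. Their effect on the budgets $\Phi_r$ with $r\ge\beta$ is therefore known in advance.

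The budgets with small index are safe in any case. Before the batch, $\Phi_0\ge4\theta$ by Lemma 8. Each reserve is less than $1$, and each member uses gain less than $1$. So throughout the batch
$$\Phi_r\ge4\theta-2\beta>\theta\qquad(r\le\beta).\tag{6}$$

### 5.3 The Rounds

A round starts from a settled plan with $i<n$ climbers and has one of three types.

**Type 1: $F\le Q$.** If $\beta=1$, run Climb$(F,0)$. Otherwise form one batch of $\min\{\beta,n-i\}$ indices. For each index $k$ in turn, let $r_k$ be the least $r\ge\beta$ with $\Phi_r\le\theta$, after charging the nominal rides of the preceding indices.

If $F>Q$, we first look ahead. For $k=i+1,\dots,i+Q$ in turn, let $r_k$ be the least $r\ge Q$ with $\Phi_r\le\theta$, and tentatively charge the rides of staircase $k$ on bikes $r_k,\dots,Q+1$. These rides depend only on $z_1,\dots,z_i$. Call $k$ *plain* if $r_k>Q$ and all $\Phi_r$ with $r\ge Q$ remain nonnegative. Stop looking ahead at the first index that is not plain.

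For a plain index $k$, define a continuous function $T_k$. It is $0$ until $z_{k-r_k}$, follows the level along the tentative rides until $z_{k-Q}$, and has slope $1$ afterwards. Put $Y_k=T_k(1)\in[0,1]$. For $k<k'$ we have $r_k\ge r_{k'}$, so the slope of $T_k$ is everywhere at least that of $T_{k'}$. Hence
$$0\le T_k(z)-T_{k'}(z)\le Y_k-Y_{k'}.\tag{7}$$

**Type 2: $F>Q$ and $i+1$ is not plain.** Run Climb$(F,0)$.

**Type 3: $F>Q$ and $i+1$ is plain.** Choose the largest $q\le\min\{Q,n-i\}$ such that $i+1,\dots,i+q$ are plain and
$$q\,(Y_{i+1}-Y_{i+q})\le\theta.\tag{8}$$
Run Convoy on these indices with $\kappa=Q+1$. We call this convoy the *feeder*.

For $k=i+1,\dots,i+q$, an agent leaves the feeder at moment $z_{k-Q}$ with some level $A_k$. At this point we charge the budgets only for the agents accepted before it, counting their actual feeder rides and their rides from bike $Q$ onward.

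- If $\Phi_r\le\theta$ for some $r\in[\beta,Q]$, *stop* the round. Erase this agent and all agents who would leave later, together with their rides.
- Otherwise *accept* the agent. If $\beta=1$, it continues by Climb$(Q,A_k)$. If $\beta\ge2$, it joins a batch, with nominal rides on bikes $Q,\dots,1$.

Each batch consists of $\beta$ consecutively accepted agents, except that the last may be shorter. The first agent is always accepted, since $F>Q$. A capped climb is the last of its round.

**Lemma 12.** Every round produces a settled plan.

*Proof.* We check the requirements for one climb or batch at a time. In particular, Lemma 8 is available for all earlier ones.

*Lines.* Lemma 10 covers the climbs. An agent who starts in a convoy does so at level $0$, at moment $z_{k-r_k}$. The nominal budgets satisfy $\Phi_{r_k-1}>\theta\ge\Phi_{r_k}$, by the choice of $r_k$ together with (6) or plainness. So $L_{r_k}$ is negative at that moment. The agent then rides only bikes $j\le r_k$, moving to faster ones, so it stays at or above their lines. In particular $A_k\ge L_Q(z_{k-Q})$, as Climb requires.

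*Handovers.* Handovers from climbers of earlier rounds are legal by Lemma 9. Inside a convoy, the giver is a highest member and the receiver is another member or a newcomer at level $0$.

It remains to compare agents of different batches or climbs in a round of type 3. The agent accepted earlier was at least as high as the other when it left the feeder. It has ridden faster bikes ever since, so it is still at least as high.

*Finishing moments.* The same comparisons show that at moment $z_{k-1}$ no unfinished agent is above $p_k$. A rider at or above its bike's line reaches $p_k$ by moment $1$. So $z_k$ is well defined, and $z_{k-1}\le z_k\le1$.

*Frontiers.* By Lemma 11(3), feeder agents use each bike in the order in which they leave. So after we erase the last agents to leave, and possibly shorten the rides of the last accepted one, each bike is still ridden on an initial interval.

*Budgets.* In a round of type 3, the surviving feeder rides lie within the nominal ones, so plainness protects the budgets with $r>Q$. Lemma 10 covers the climbs. In a batch, every other affected budget exceeds $\theta\ge2$ before an index is charged, by (6) and the rules of the round. Each index costs less than $1$. Finally, $\Phi_0\ge0$ will follow from Lemma 8.

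*Condition 3 of Definition 2.* If the last climb is capped at $r$, this $r$ is a valid new $F$. Otherwise, take the old $F$ after a single Climb$(F,0)$, the index that caused the stop after a stopped round, and the last $r_k$ of the feeder or type 1 batch in the remaining cases.

*Efficiency.* Whenever $e_j=z_{k-j+1}$ for all $j\le r$, we have
$$B_{k,r}(z)=\sum_js_je_j+\Phi_r .\tag{9}$$
After a single Climb$(F,0)$ or a capped climb, apply (9) with the new $F$. The sum equals $\sum_{t\le k}p_t(z_t)$, and $\Phi_F\le\theta\le\varepsilon k$. So $k$ is efficient.

For any other index $k$ of the round, let $r_t$ denote the starting bike of index $t$ in the feeder or type 1 batch. Let $V_t$ be the gain of the whole staircase $t$ from $r_t$. Apply (9), with $r=r_k$, to the old plan extended by the staircases $i+1,\dots,k$. This gives
$$B_{k,r_k}(z)\le\sum_{t\le i}p_t(z_t)+\sum_{t=i+1}^kV_t+\theta .$$
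Let $k'\le k$ be the last index that ends a batch or climb of this round, or $k'=i$ if there is none. The staircases after $k'$ contribute at most $\beta-1\le\theta$.

Up to index $k'$, the actual and nominal total gains differ only in the feeder. Every feeder agent is at or above $T_{i+q}$, since it starts no later and gains no more slowly. By (7) and (8),
$$\sum_{t=i+1}^{k'}\big(V_t-p_t(z_t)\big)=\sum_{t=i+1}^{k'}\big(T_t(z_{t-Q})-A_t\big)\le q\,(Y_{i+1}-Y_{i+q})\le\theta .$$
In a round of type 1 the left side is $0$. Altogether $B_{k,r_k}(z)\le\sum_{t\le k}p_t(z_t)+3\theta$. Since $3\theta\le\varepsilon k$, the index $k$ is efficient. ∎

### 5.4 Counting Handovers

**Lemma 13.** The rounds with a given value of $I$ create $O(\mu I)$ rides of positive length, where $\mu=\min\{I,\varepsilon^{-1/2}\}$.

*Proof.* There are at most $I$ such rounds, and they add at most $2I$ climbers. The parameters satisfy $I/Q\le2\mu$ and $Q/\beta\le8\mu$.

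We first show that only $O(\mu)$ of the rounds have type 2 or 3. This is clear if $\mu=I$, so assume $\mu=\varepsilon^{-1/2}$.

In a round of type 2, the whole staircase would overdraw a budget. The climb is therefore capped at some $r<F$, where $\Phi_r>\theta$. So the agent rides for a length greater than $\theta$ before it reaches bike $r$. All later climbers start on bikes $j\le r$, after that moment. These stretches are disjoint, so there are at most $\min\{I,1/\theta\}\le2\mu$ rounds of type 2.

Once $F\le Q$, this remains true, and it holds after any stopped round. Hence every round of type 3, except the last one with this value of $I$, is not stopped and falls into one of three cases.

- We have $q=Q$. This happens at most $2I/Q\le4\mu$ times.
- The index $i+q+1$ is not plain. Then the next round has type 2.
- The index $i+q+1$ is plain, but (8) fails for $q+1$. Then $q\Delta>\theta/2$, where $\Delta=Y_{i+1}-Y_{i+q+1}$.

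The $r_k$ are nonincreasing across rounds, so (7) holds across rounds with the same $I$. Thus the values $\Delta$ sum to at most $1$, while the values $q$ sum to at most $2I$. By the Cauchy–Schwarz inequality, $\sum\sqrt{q\Delta}\le\sqrt{2I}$. The third case therefore occurs at most $\sqrt{4I/\theta}=4\mu$ times.

Now we count rides. A round of type 2 has at most $i+1$ rides of positive length, and a feeder has at most $i+q$. Together they contribute $O(\mu I)$.

Every other climb has at most $Q$ rides. A batch spans at most $Q+\beta\le2Q$ events, so it has at most $2Q$ rides. There are at most $2I/\beta$ such climbs and full batches, which contribute $O(IQ/\beta)=O(\mu I)$. A short batch occurs only at the end of a round of type 3 or at the very end. The short batches thus contribute $O(\mu Q)$. ∎

**Proof of Theorem 6.** Run rounds until all $n$ climbers have finished. Summing Lemma 13 over the powers of two $I\le n$ gives $O(n\cdot\min\{n,\varepsilon^{-1/2}\})$ rides.

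By Lemmas 12 and 8, we can apply Lemma 3 with $d=m-b$. Together with the intermediate bikes, this brings all remaining agents to the target using $O(m)$ more rides. Lemma 1 gives a schedule that arrives by time $1-\rho=\tau+\varepsilon$ and abandons only slow bikes. Since $n\le\ell$, the theorem follows. ∎

## 6 Waiting never saves handovers

It is shown in [2] that waiting does not improve the arrival time. We need to remove waiting without adding handovers. The proof uses the exchange of itineraries with which [2] and [7] remove redundant switches.

**Proof of Lemma 1.** Let an agent with level function $h$ pass the point $1-z$ at time $1-\rho-z+h(z)$. It leaves $0$ at a nonnegative time, moves at the correct speeds, and reaches $1$ at time $1-\rho$. A drop in its level becomes a wait. The direction of each handover is reversed, and legality says that the bike arrives no later than its new rider departs. We thus obtain a schedule with waits.

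Among all schedules with waits that arrive by time $1-\rho$ and ride each bike equally far, choose one with the fewest handovers. Working from left to right, shorten the waits until agents wait only for bikes that they are about to pick up.

Suppose that an agent $B$ still waits at some point for a bike brought by $A$. Exchange the itineraries of $A$ and $B$ from this point onward. Both itineraries depart no earlier than the arrival of $A$, when both agents are present, so the result is valid. The handover from $A$ to $B$ disappears. No new handover appears, because any pickup by $A$ at this point was already a handover. This contradicts the choice of the schedule, so nobody waits. ∎

## 7 Conclusion

Optimal schedules for BS need at most $m-1$ handovers, and this is tight. Allowing $\ell$ abandoned bikes raises the worst case to $\Theta(m+\ell^2)$. With unrestricted abandonment and $m^{-2}\le\varepsilon\le1/20$, an additive delay of $\varepsilon$ reduces it to $\Theta(m/\sqrt\varepsilon)$.

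Several questions remain. When $\ell$ is much smaller than $m$ and $\varepsilon>0$, Theorems 5 and 6 can differ by a factor of order $\sqrt{m/\ell}$. Our trade-off is for additive error. It carries over to relative error when the speeds are bounded by a constant, but we do not know the answer for unbounded speeds. It would also be interesting to find optimal schedules when every handover takes a fixed positive time.

## References

[1] V. Chvátal. On the bicycle problem. *Discrete Applied Mathematics* 5 (1983), 165–173.

[2] J. Czyzowicz, K. Georgiou, R. Killick, E. Kranakis, D. Krizanc, L. Narayanan, J. Opatrny, and D. Pankratov. The Bike Sharing Problem. arXiv:2006.13241, 2020.

[3] L. Epstein, A. Levin, A. J. Soper, and V. A. Strusevich. Power of preemption for minimizing total completion time on uniform parallel machines. *SIAM Journal on Discrete Mathematics* 31 (2017), 101–123.

[4] T. Gonzalez. Optimal mean finish time preemptive schedules. Technical report, Pennsylvania State University, 1977.

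[5] T. F. Gonzalez, J. Y.-T. Leung, and M. Pinedo. Minimizing total completion time on uniform machines with deadline constraints. *ACM Transactions on Algorithms* 2 (2006), 95–115.

[6] T. Gonzalez and S. Sahni. Preemptive scheduling of uniform processor systems. *Journal of the ACM* 25 (1978), 92–101.

[7] P. M. Higgins. The Biker-hiker problem. *Journal of Combinatorics* 15 (2024), 105–134. arXiv:2104.08905.

[8] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science* 6 (1959), 1–12.
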